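\documentclass[12pt]{article}
\usepackage[letterpaper,hmargin=27mm,vmargin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conp}{\stackrel{p}{\longrightarrow}}

\begin{document}
\title{An Exact and Robust Permutation Test for Subvector Inference with General Nuisance Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D'Haultf\oe{}uille and Tuvaandorj give a permutation test for a subvector of regression coefficients that is exact under independence and asymptotically robust to heteroskedasticity. Their result requires discrete nuisance regressors, whose values define $S=o(n)$ strata. We construct a test that has both properties as soon as $\rho=(n-S)/(d+1)\to\infty$, where $d$ is the number of nuisance regressors that vary within strata. With discrete regressors this condition is $n-S\to\infty$. With $p$ arbitrary regressors and one stratum it is $p=o(n)$. Under heteroskedasticity, the size distortion obeys a finite sample bound, of order $\rho^{-1/2}$ with eight moments and fixed tuning. Under an additional condition on the design, the test has the local power of the least squares Wald test. For generic designs, this is impossible for any group permutation test when $\rho$ is bounded. We also show that the original test can overreject asymptotically if only $n-S\to\infty$.

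\begin{description}
\item[Keywords:] Linear regressions, permutation tests, exact tests, heteroskedasticity, many regressors, Berry--Esseen bounds.
\end{description}
\end{abstract}

\section{Introduction}

A test on regression coefficients should ideally offer two guarantees. Its level should be exact when the errors are independent of the regressors, whatever their distribution, and approximately correct when they are heteroskedastic. The Wald test of \citet{White} offers only the second. Studentized permutation tests can offer both, as \citet{DR} show. The hard case is a test on $\beta$ alone in
\begin{equation}\label{eq:model}
y=X\beta+Z\gamma+u,
\end{equation}
since permuting the observations also permutes the unknown term $Z\gamma$.

\citet{DT}, DT hereafter, deal with this by permuting only within the $S$ strata on which $Z$ is constant. Their stratified randomization (SR) test is exact when the errors are exchangeable within strata and independent of $X$ given $Z$. When $X$ and $u$ are merely uncorrelated given $Z$, the test has correct asymptotic level and nontrivial local power, provided that $S/n\to0$. This proviso excludes continuous regressors, and also designs with many small strata. DT leave three questions open. Can $S/n\to0$ be weakened to $n-S\to\infty$, as their simulations suggest? Is there a finite sample guarantee without independence? Can a test be both exact and robust for any design?

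This paper addresses the three questions with one procedure, which we call the panel permutation (PP) test. The strata may be any partition within which the errors are to be treated as exchangeable, and $d$ nuisance regressors may vary within them. The results depend on the ratio
\[
\rho=\frac{n-S}{d+1}.
\]

The PP test is exact for every design (Theorem~\ref{thm:exact}). Under the exogeneity and moment conditions of DT and a nondegeneracy condition, it has correct asymptotic level, has power against local alternatives and is consistent whenever $\rho\to\infty$ (Theorem~\ref{thm:main}). With the strata of DT, $d=0$ and the requirement is $n-S\to\infty$. With one stratum and $p$ nuisance regressors of any kind, it is $p=o(n)$, and no bound on leverages is needed. The local power equals that of the least squares Wald test with known variance if $\E[X|Z]$ is linear in $Z$, or if the data are i.i.d.\ and $Z$ has bounded kurtosis. We also bound the size distortion in finite samples, uniformly over designs (Theorem~\ref{thm:bound}). Finally, with i.i.d.\ data and $p=o(n^{1/2})$, it suffices that the errors be uncorrelated with the regressors (Theorem~\ref{thm:blp}).

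Two negative results complete the picture. First, the test had to be changed. With strata of size three, the asymptotic size of the SR test at the 5\% level can be close to 9\% (Theorem~\ref{thm:SR}). Second, the condition on $\rho$ is sharp. For almost every design, any group permutation test has at most the two-sided power of a Student test with $\lfloor\rho\rfloor-1$ degrees of freedom (Theorem~\ref{thm:converse}).

The main difficulty is a conflict between exactness and power. Exactness requires partialling out every permuted copy of $Z$, so the group of permutations should create few such copies. Power requires a rich group, and robustness requires a variance estimator that works for the observed and the permuted data at any leverage. We use a product of short cyclic groups acting on disjoint sets of observations, or panels. The number of dimensions lost then grows only linearly in the number of panels, while the size of the group grows exponentially. Moreover, the observed and the permuted statistics both become self-normalized sums of independent centered vectors.

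\medskip\noindent
{\bf Related literature.} Besides DT, two papers are closest to ours. \citet{Pouliot} uses block permutations to test a single coefficient with general covariates. His test is exact with exchangeable errors, and asymptotically valid under heteroskedasticity and for the best linear predictor. \citet{SBC} obtain finite sample validity and asymptotic robustness in panel data, allowing for dependence within clusters, which we do not consider. They add transformed covariates to the model, residualize cluster by cluster, and apply an involution independently to each cluster. We take the projection on permuted covariates from these papers, the cluster-by-cluster construction from the second, and the use of cyclic groups from \citet{LB}. With cycles of length two, our construction is close to that of \citet{SBC}, but it then retains at most half of the dimensions of the sample. Studentizing a permutation test to make it robust is a standard idea \citep{CR}.

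To our knowledge, three things are new: exactness, robustness and no loss of local power up to the threshold $\rho\to\infty$; the finite sample bound; and the two negative results.

\citet{WWW}, \citet{Guan} and \citet{LZZ} give other tests with finite sample guarantees under exchangeable errors, and the last paper also studies departures from exchangeability. \citet{Tuv} proves a stratified combinatorial central limit theorem that allows for $n-S\to\infty$, and \citet{TYD} give Berry--Esseen bounds for stratified linear permutation statistics. These results describe the permutation distribution. By Theorem~\ref{thm:SR}, that distribution need not match the sampling distribution of the SR statistic. The cause is the inconsistency of robust standard errors in fixed effects regressions, noted by \citet{SW}.

\medskip\noindent
{\bf Organization of the paper.} Section~\ref{sec:def} defines the test, Section~\ref{sec:prop} gives its properties and Section~\ref{sec:sharp} contains the negative results. Section~\ref{sec:concl} concludes. Proofs are in Appendix~\ref{app:proofs} and technical lemmas in Appendix~\ref{app:lemmas}.

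\section{The set-up and definition of the test}\label{sec:def}

\subsection{The set-up}

In \eqref{eq:model}, $X$ is $n\times k$, $Z$ is $n\times p$, and we test $H_0:\beta=\beta_0$. Let $v=y-X\beta_0$. The units are partitioned into $S<n$ strata of sizes $n_1,\dots,n_S$, and the partition may depend on $Z$. We denote by $\mathbb{S}_n$ the group of permutations that preserve each stratum, and write $c_\pi=(c_{\pi(1)},\dots,c_{\pi(n)})'$. Adding columns if necessary, we assume that the column space of $Z$ contains the stratum indicators. Let $M$ be the projection on its orthogonal complement, and
\[
\nu=n-S,\qquad d=\rank(Z)-S,\qquad \rho=\nu/(d+1).
\]
The strata of DT are the level sets of $Z$, so that $d=0$. With a single stratum, $d\le p-1$. Intermediate cases include matched pairs and fixed effects models with continuous controls.

\subsection{Construction of the test}

Choose integers $K\ge2$ and $R\ge\max(1,Kd)$. The following three steps may use $Z$, but not $X$ or $y$.

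\begin{enumerate}
\item \emph{Rows.} Discard the strata of size one. Cut every other stratum $s$ into $\max(1,\lfloor n_s/K\rfloor)$ ordered rows whose lengths differ by at most one. Each row then has between $2$ and $2K-1$ units.

\item \emph{Panels.} For each length, stack the rows of that length $R$ at a time, regardless of their strata. The last stack may have fewer rows. This gives panels $b=1,\dots,B$. Panel $b$ has $R_b$ rows, $\ell_b$ columns and $|b|=R_b\ell_b$ units. We write $X_b,Z_b,u_b,v_b$ for its data.

\item \emph{Projections.} Let $P_b$ be the $|b|\times|b|$ permutation matrix that shifts all rows of panel $b$ cyclically by one position. Let $D_b$ be the projection that subtracts row means. Let $H_b$ be the orthogonal projection on the span of the columns of $D_bP_b^gZ_b$, $0\le g<\ell_b$. Set $Q_b=D_b-H_b$.
\end{enumerate}

Let $D$, $H$ and $Q$ be the corresponding $n\times n$ block diagonal matrices, with zeros for the discarded units.

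\begin{lemma}\label{lem:algebra}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $Q_b$ and $H_b$ commute with $P_b$, $Q_bZ_b=0$ and $\sum_{g=0}^{\ell_b-1}Q_bP_b^g=0$.
\item $|b|\le2KR$, $\sum_b|b|\le2\nu$ and $\sum_b(\ell_b-1)\le\nu/R+2K^2$.
\item $Q$ and $M-Q$ are orthogonal projections, and $\rank(Q)\ge(1-1/K)^2\nu-2KR$.
\end{enumerate}
\end{lemma}

Let $\G\subset\mathbb{S}_n$ be the group of permutations $\pi=(g_1,\dots,g_B)$ that shift each panel $b$ by some $g_b\in\{0,\dots,\ell_b-1\}$. Define the scores and the permuted statistic by
\begin{equation}\label{eq:stat}
T_b^g=X_b'Q_bP_b^gv_b,\qquad
\W^\pi=\Big(\sum_bT_b^{g_b}\Big)'\Big(\sum_bT_b^{g_b}T_b^{g_b\prime}\Big)^{+}\Big(\sum_bT_b^{g_b}\Big),
\end{equation}
where $+$ denotes the Moore--Penrose inverse. The observed statistic is $\W=\W^{\mathrm{Id}}$. Note that $\W^\pi$ is the squared norm of the projection of $(1,\dots,1)'\in\R^B$ on the column space of the $B\times k$ matrix of scores. It is therefore unchanged if all scores are multiplied by the same invertible matrix.

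Fix $N\ge2$. Let $\pi_1=\mathrm{Id}$ and draw $\pi_2,\dots,\pi_N$ independently and uniformly from $\G$. Let $N^+$ and $N^0$ count the indices $j\le N$ with $\W^{\pi_j}>\W$ and $\W^{\pi_j}=\W$, respectively. The PP test of level $\alpha\in(0,1)$ rejects with probability
\begin{equation}\label{eq:test}
\phi_\alpha=\min\left\{1,\ (N\alpha-N^+)_+/N^0\right\}.
\end{equation}

\subsection{Tuning and confidence regions}

By Lemma~\ref{lem:algebra}(c), almost all of the $\nu$ within-stratum dimensions are retained if $K$ is large and $KR/\nu$ is small. A default choice is
\begin{equation}\label{eq:default}
K=1+\lceil\rho^{1/4}\rceil,\qquad R=\max(1,Kd).
\end{equation}
Since then $K^2R/\nu\le K^3/\rho$, it satisfies $K\to\infty$ and $K^2R/\nu\to0$ whenever $\rho\to\infty$.

Confidence regions follow by inverting the test. The scores are affine in $\beta_0$, so the projections need to be computed only once.

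\section{Statistical properties of the test}\label{sec:prop}

\subsection{Finite sample validity under exchangeability}

\begin{assumption}[Exchangeability]\label{A1}
Conditional on $(X,Z)$, $u_\pi$ has the same distribution as $u$ for all $\pi\in\mathbb{S}_n$.
\end{assumption}

With i.i.d.\ data and strata defined by a function of $Z_i$, this holds if $u_i$ is independent of $(X_i,Z_i)$ given the stratum of $i$. For the strata of DT, that is independence of $u_i$ and $X_i$ given $Z_i$. For a single stratum, it is independence of $u_i$ and $(X_i,Z_i)$.

\begin{theorem}[Finite sample validity]\label{thm:exact}
Under \eqref{eq:model}, Assumption~\ref{A1} and $H_0$, $\E[\phi_\alpha|X,Z]=\alpha$.
\end{theorem}

\subsection{Level and power under weaker exogeneity conditions}\label{sub:weak}

We now drop Assumption~\ref{A1}. In this subsection, all probabilities are conditional on $Z$. Limits are taken along a sequence of designs and distributions, with $k$, $\alpha$ and the constants in Assumption~\ref{A2} fixed. If $Z$ is random and the conditions hold almost surely, unconditional statements follow by dominated convergence. Let $\mu=\E[X]$ and
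\[
\Omega=\V(X'Qu),\qquad \Omega^*=|\G|^{-1}\sum_{\pi\in\G}\V(X'Qu_\pi),\qquad \Gamma=\E[X'QX].
\]

\begin{assumption}[Weak exogeneity]\label{A2}
For some $m\in(2,4]$, $M_0<\infty$ and $\lambda>0$:
\begin{enumerate}[label=(\alph*)]
\item the pairs $(X_i,u_i)$, $i=1,\dots,n$, are independent;
\item $\E[u_i]=0$ and $\E[X_iu_i]=0$ for all $i$;
\item $\E\|X_i\|^{2m}\le M_0$ and $\E|u_i|^{2m}\le M_0$ for all $i$;
\item $\lambda_{\min}(\Omega)\ge\lambda\nu$ and $\lambda_{\min}(\Omega^*)\ge\lambda\nu$.
\end{enumerate}
\end{assumption}

Conditions (a)--(c) are those of DT. In particular, $\E[u_i|X_i,Z]$ need not vanish. The test is unchanged if $X$ is replaced by $X-Z\Pi$, so (c) is only needed after such a replacement. Condition (d) is the counterpart of their nondegeneracy condition. It can be checked as follows.

\begin{lemma}\label{lem:nondeg}
Suppose that Assumption~\ref{A2}(a)--(c) holds, $KR\le\nu/16$ and $\lambda_0>0$. Then (d) holds with $\lambda=\lambda_0/8$ in each of the following cases.
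\begin{enumerate}[label=(\roman*)]
\item For all $i,j$, all unit vectors $a$ and all $t\in\R$, $\E[(a'X_i-t)^2u_i^2]\ge\lambda_0$ and $\V(a'X_i)\E[u_j^2]\ge\lambda_0$.
\item $X$ is nonrandom and $\lambda_{\min}(X'QX)\min_i\E[u_i^2]\ge\lambda_0\nu$.
\item $d=0$, the $(X_i,u_i)$ are identically distributed within strata, and the eigenvalues of $\sum_i\E[(X_i-\mu_i)(X_i-\mu_i)'u_i^2]$ and $\sum_i\V(X_i)\E[u_i^2]$ are at least $\lambda_0\nu$. The sums omit strata of size one.
\end{enumerate}
\end{lemma}

\begin{theorem}[Finite sample bound]\label{thm:bound}
Under \eqref{eq:model}, Assumption~\ref{A2} and $H_0$,
\[
\big|\E[\phi_\alpha]-\alpha\big|\le C\left\{\Big(\frac{KR}{n-S}\Big)^{1-2/m}+\frac1N\right\},
\]
where $C$ depends only on $(k,m,M_0,\lambda,\alpha)$.
\end{theorem}

With $m=4$ and $R=\max(1,Kd)$, the bound is at most $C(K\rho^{-1/2}+1/N)$. For fixed $K$ and large $N$, the distortion is thus $O((n-S)^{-1/2})$ with the strata of DT, and $O((p/n)^{1/2})$ with one stratum.

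We now state the main result. Let $q$ be the $1-\alpha$ quantile of $\chi^2_k$, and let $\chi^2_k(c)$ be a chi-squared variable with noncentrality $c$. Our benchmark for power is the least squares Wald statistic computed with the true variance,
\[
\W_M=v'MX\,\{\V(X'Mu)\}^{-1}X'Mv.
\]

\begin{theorem}[Large sample behavior]\label{thm:main}
Suppose that \eqref{eq:model} and Assumption~\ref{A2} hold, $N\to\infty$ and $K^2R/\nu\to0$. With the choice \eqref{eq:default}, the last condition holds whenever $\rho\to\infty$. Then:
\begin{enumerate}
\item If $\beta=\beta_0$, then $\E[\phi_\alpha]\to\alpha$.
\item If $\beta=\beta_0+h\nu^{-1/2}$ with $h$ fixed, then
\[
\E[\phi_\alpha]-P\big[\chi^2_k(\nu^{-1}h'\Gamma\Omega^{-1}\Gamma h)>q\big]\to0.
\]
\item If, in the setting of Point 2, $K\to\infty$ and
\begin{equation}\label{eq:eff}
\|(M-Q)\mu\|^2=o(\nu),
\end{equation}
then $\W-\W_M\conp0$ and $\E[\phi_\alpha]-P[\W_M>q]\to0$.
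\item If $\nu^{1/2}\|\beta-\beta_0\|\to\infty$, then $\E[\phi_\alpha]\to1$.
\end{enumerate}
\end{theorem}

Since $\|(M-Q)\mu\|\le\|M\mu\|$, condition \eqref{eq:eff} holds for every $Z$ if $\E[X|Z]$ is linear in $Z$, or linear up to a squared error $o(\nu)$. Lemma~\ref{lem:eff} below covers nonlinear conditional means.

\begin{remark}
Consider the setting of DT with identically distributed observations. Then $d=0$, and $S/n\to0$ implies $\rho=n-S\to\infty$. The two matrices in Lemma~\ref{lem:nondeg}(iii) are $n$ times their sampling and total permutation covariance matrices, up to $O(S)$. Also, $M$ subtracts stratum means and $M\mu=0$. Theorems~\ref{thm:exact} and \ref{thm:main} therefore give the PP test the exactness, asymptotic level, local power and consistency that DT prove for the SR test. In Point 4, $\beta$ need not be bounded.
\end{remark}

\subsection{Random designs and best linear predictors}

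In this subsection, probabilities are unconditional unless stated otherwise.

\begin{assumption}[Random sampling]\label{A3}
There is one stratum. The $(X_i,Z_i,u_i)$ are i.i.d., with a distribution that may depend on $n$. The vector $Z_i$ includes the intercept, and $\E[(a'Z_i)^4]\le M_0\{\E[(a'Z_i)^2]\}^2$ for all $a\in\R^p$. The panels are formed without using the data, and $R\ge Kp$.
\end{assumption}

\begin{lemma}\label{lem:eff}
Suppose that Assumption~\ref{A3} holds, $\E\|X_i\|^4$ is bounded, $K\to\infty$ and $KR/n\to0$. Then \eqref{eq:eff} holds in probability, with $\mu=\E[X|Z]$.
\end{lemma}

Under random sampling, the PP test thus loses no local power for any $p=o(n)$, whatever the form of $\E[X|Z]$. With fewer regressors, Assumption~\ref{A2}(b) can be weakened so that $(\beta,\gamma)$ are just the coefficients of the best linear predictor. Let $\tilde X_i$ be the residual of the population regression of $X_i$ on $Z_i$, and let $\Sigma_1=\E[\tilde X_i\tilde X_i']$ and $\Sigma_2=\E[\tilde X_i\tilde X_i'u_i^2]$.

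\begin{theorem}[Best linear predictor]\label{thm:blp}
Suppose that \eqref{eq:model} and Assumption~\ref{A3} hold, $\E[X_iu_i]=0$ and $\E[Z_iu_i]=0$. Suppose that $\E\|\tilde X_i\|^{2m}$ and $\E|u_i|^{2m}$ are bounded for some $m>2$, and that $\lambda_{\min}(\Sigma_1)$, $\lambda_{\min}(\Sigma_2)$ and $\E[u_i^2]$ are bounded away from zero. Let $N\to\infty$, $K\to\infty$, $K^2R/n\to0$ and $p(n/R+K^2)=o(n^{1/2})$. If $\beta=\beta_0+hn^{-1/2}$ with $h$ fixed, possibly zero, then
\[
\E[\phi_\alpha]-P\big[\chi^2_k(h'\Sigma_1\Sigma_2^{-1}\Sigma_1h)>q\big]\to0.
\]
\end{theorem}

The limit is the usual local power of the robust Wald test. The conditions on $K$ and $R$ can be met whenever $c_n=n^{1/2}/p\to\infty$: take $K=\lceil c_n^{1/8}\rceil$ and $R=\lceil nc_n^{-1/2}\rceil$.

\section{Sharpness of the results}\label{sec:sharp}

\subsection{The SR test with small strata}

Let a double dot denote the deviation from the stratum mean. For $k=1$, the SR test compares
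\[
\Big(\sum_i\ddot X_i\ddot v_{\pi(i)}\Big)^2\Big/\sum_i\ddot X_i^2\ddot v_{\pi(i)}^2
\]
at $\pi=\mathrm{Id}$ with the $1-\alpha$ quantile of its values over $\pi\in\mathbb{S}_n$.

\begin{theorem}[Size of the SR test]\label{thm:SR}
Let $k=1$ and let $Z$ be nonrandom, with $S=n/3$ distinct rows that each appear three times. Let the $(X_i,u_i)$ be i.i.d.\ from a fixed distribution with $\E[X_i]=0$, $\E[u_i|X_i]=0$ and finite moments of some order $2m>4$. Let $a_1=\E[X_i^2u_i^2]>0$ and $a_0=\E[X_i^2]\E[u_i^2]$. Under $H_0$, the rejection probability of the SR test tends to
\[
P\left[\frac{4a_1+2a_0}{3a_1+3a_0}\,\chi^2_1>q\right].
\]
\end{theorem}

Here $n-S\to\infty$, and Assumption~2 of DT holds except for the condition $S/n\to0$. Yet the limit exceeds $\alpha$ whenever $a_1>a_0$. For example, if $u_i=X_ie_i$ with $X_i$ and $e_i$ independent standard normals, the limit at the 5\% level is about 7.0\%. It approaches about 9.0\% as $a_1/a_0\to\infty$. The PP test is asymptotically valid in this example, by Lemma~\ref{lem:nondeg}(iii).

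\subsection{An upper bound on power}

Call a measurable $\phi:\R^n\to[0,1]$, applied to $v=y-X\beta_0$, a \emph{group permutation test} of level $\alpha$ if there is a group $G$ of permutations of $\{1,\dots,n\}$ such that, for all $v$, $\gamma$ and $\sigma\in G$,
\begin{equation}\label{eq:group}
\frac1{|G|}\sum_{\pi\in G}\phi(v_\pi)\le\alpha,\qquad \phi\big((v+Z\gamma)_\sigma\big)=\phi(v_\sigma).
\end{equation}
Both $\phi$ and $G$ may depend on $(X,Z)$. This class contains every test that ranks a statistic among its values over a group, when none of these values depends on $\gamma$. It includes the SR test, and the PP test averaged over its random draws.

\begin{theorem}[Necessity of $\rho\to\infty$]\label{thm:converse}
Let $k=1$ and $d<\nu$, and let $Z$ consist of the stratum indicators and of $z_1,\dots,z_d\in\R^n$. Let $u\sim\mathcal N(0,I_n)$ given $(X,Z)$. For Lebesgue almost every $(z_1,\dots,z_d)$, the following holds for all $X$ with $MX\ne0$, all $t>0$ and all group permutation tests of level $\alpha$. The average of the powers at $\beta=\beta_0\pm t/\|MX\|$ is at most the power, at noncentrality $t$, of the two-sided level $\alpha$ Student test with $\lfloor\rho\rfloor-1$ degrees of freedom. If $\rho<2$, this average is at most $\alpha$.
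\end{theorem}

At these alternatives, the Wald test with known variance has power $P[\chi^2_1(t^2)>q]$, which strictly exceeds that of every such Student test. So if $\rho$ stays bounded, no group permutation test reaches the benchmark of Theorem~\ref{thm:main}, even with homoskedastic normal errors. The case $\rho<2$ shows that no test in this class can have two-sided power for literally every design. The theorem says nothing about tests outside \eqref{eq:group}.

\section{Conclusion}\label{sec:concl}

A permutation test for a subvector can be exact, robust to heteroskedasticity and as powerful locally as the Wald test when $(n-S)/(d+1)$ diverges. For generic designs, group permutation tests cannot achieve this otherwise. The condition covers continuous regressors, $o(n)$ of them, and strata of any size.

Some questions remain. The constant in Theorem~\ref{thm:bound} is not explicit, and we have not studied by simulation how to choose $K$ and $R$ in moderate samples. When $\rho$ is bounded, we do not know how closely a robust test can approach the bound in Theorem~\ref{thm:converse}.

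\appendix

\section{Proofs}\label{app:proofs}

\subsection{Notation and preliminary bounds}

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_s$ for the $L^s$ norm and $F$ for the distribution function of $\chi^2_k$. The symbols $P^\pi$ and $\E_\pi$ refer to $\pi$ uniform on $\G$, given the data. Positive constants $c,C$ depend only on $k$, $\alpha$ and the constants in the assumptions, and may change from line to line. Let
\[
\Delta=\beta-\beta_0,\qquad U_b^g=X_b'Q_bP_b^gu_b,\qquad \eps=(KR/\nu)^{1-2/m}.
\]
By Lemma~\ref{lem:algebra}(a),
\begin{equation}\label{eq:scores}
T_b^g=U_b^g+X_b'Q_bP_b^gX_b\Delta,\qquad \sum_gT_b^g=\sum_gU_b^g=0.
\end{equation}
Let $\W_0^\pi$ be the statistic \eqref{eq:stat} computed from the $U_b^g$.

We use two classical inequalities. The first follows from the inequalities of \citet{Burk} and Minkowski, and holds for martingale differences $\xi_j$. The second is that of \citet{vBE} applied entrywise, and holds for independent centered $k\times k$ matrices $Y_j$. For $m\in(2,4]$,
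\begin{align}
\Big\|\sum_j\xi_j\Big\|_m^2&\le C\sum_j\|\xi_j\|_m^2,\label{eq:burk}\\
\E\Big\|\sum_jY_j\Big\|^{m/2}&\le C\sum_j\E\|Y_j\|^{m/2}.\label{eq:vbe}
\end{align}

\begin{lemma}\label{lem:mom}
Suppose that Assumption~\ref{A2}(a)--(c) holds. Let $A$ be a nonrandom $n\times n$ matrix, $a$ a unit vector, $x=Xa$, $\bar x=\E[x]$ and $\eta=x-\bar x$. Then $\E[x'Au]=0$, $\|x'Au\|_m\le C(\|A'\bar x\|+\|A\|)$ and
\begin{equation}\label{eq:var}
\V(x'Au)=\sum_i\E\big[\{(A'\bar x)_i+A_{ii}\eta_i\}^2u_i^2\big]+\sum_{i\ne j}A_{ij}^2\E[\eta_i^2]\E[u_j^2].
\end{equation}
\end{lemma}

\begin{proof}
Write
\[
x'Au=\sum_i\{(A'\bar x)_i+A_{ii}\eta_i\}u_i+\sum_ju_j\sum_{i<j}A_{ij}\eta_i+\sum_i\eta_i\sum_{j<i}A_{ij}u_j.
\]
As $\E[u_i]=\E[\eta_iu_i]=0$, the first sum has independent centered terms. Their $L^m$ norms are at most $C(|(A'\bar x)_i|+|A_{ii}|)$. The second sum consists of martingale differences. By independence and \eqref{eq:burk}, its $j$th term has squared $L^m$ norm at most $C\sum_{i<j}A_{ij}^2$. The third sum is similar. Applying \eqref{eq:burk} to each sum gives the moment bound.

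For $i\ne j$, the product $\eta_iu_j$ is uncorrelated with every square integrable function of one observation. It is also uncorrelated with every other such product. Indeed, either some index appears in only one factor, or the covariance is $\E[\eta_iu_i]\E[\eta_ju_j]=0$. This gives \eqref{eq:var}.
\end{proof}

Take $A=Q_bP_b^g$, padded with zeros. Then $\|A\|^2\le|b|$ and $\|A'\bar x\|^2\le C|b|$. Together with Lemma~\ref{lem:algebra}(b), this gives
\begin{equation}\label{eq:mom}
\E[U_b^g]=0,\quad \sum_b\max_g\E\|U_b^g\|^2\le C\nu,\quad \sum_b\max_g\E\|U_b^g\|^m\le C(\nu\eps)^{m/2}.
\end{equation}
We also have
\begin{equation}\label{eq:X4}
\|X_b'Q_bP_b^gX_b\|\le\|X_b\|^2,\qquad \sum_b\E\|X_b\|^4\le C\sum_b|b|^2\le CKR\nu.
\end{equation}

\subsection{Lemma \ref{lem:algebra}}

(a) The matrix $D_b$ commutes with $P_b$. The range of $H_b$ is invariant under the orthogonal matrix $P_b$, so $H_b$ commutes with $P_b$ too. This range lies in that of $D_b$ and contains the columns of $D_bZ_b$. Hence $Q_b$ is an orthogonal projection and $Q_bZ_b=0$. The last claim follows from $\sum_gD_bP_b^g=0$.

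(b) The first bound is clear, and the second follows from $n_s\le2(n_s-1)$ for $n_s\ge2$. Stratum $s$ is cut into at most $1+(n_s-1)/K$ rows. Hence
\[
(1-1/K)\nu\le\rank(D)=\sum_bR_b(\ell_b-1)\le\nu.
\]
There is at most one panel with $R_b<R$ for each length, so $\sum_b(\ell_b-1)\le\rank(D)/R+2K^2$.

(c) Since $QZ=0$, the range of $Q$ lies in that of $M$. The column space of $Z$ is spanned by the stratum indicators, which $D$ annihilates, and by $d$ other vectors. The $\ell_b$ demeaned shifts of each of these sum to zero. Hence $\rank(H_b)\le d(\ell_b-1)$ and
\[
\rank(Q)\ge(1-d/R)\rank(D)-2K^2d\ge(1-1/K)^2\nu-2KR.\quad\square
\]

\subsection{Theorem \ref{thm:exact}}

The argument is standard \citep[see][]{HG}. Condition on $(X,Z)$. By \eqref{eq:scores}, under $H_0$ we have $\W^\pi=f(u_\pi)$ for a fixed function $f$. Let $\sigma$ be uniform on $\G$ and independent of everything else. By Assumption~\ref{A1}, replacing $u$ by $u_\sigma$ does not change the distribution of $(\W^{\pi_j})_{j\le N}$. The products $\sigma\pi_1,\dots,\sigma\pi_N$ are i.i.d.\ uniform on $\G$, so this vector is exchangeable.

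Now evaluate \eqref{eq:test} with each $\W^{\pi_j}$ in turn in the role of $\W$. A class of $N^0$ tied values with $N^+$ values above it contributes the length of $[N^+,N^++N^0]\cap[0,N\alpha]$. The $N$ evaluations therefore sum to $N\alpha$. By exchangeability, each has expectation $\alpha$. $\square$

\subsection{Lemma \ref{lem:nondeg}}

For $\pi\in\G$, apply \eqref{eq:var} to the matrix $A$ with blocks $Q_bP_b^{g_b}$.

In case (i), the variance is at least $\lambda_0\|A\|^2=\lambda_0\rank(Q)$. This is at least $\lambda_0\nu/8$ by Lemma~\ref{lem:algebra}(c).

In case (ii), $\eta=0$ and the variance is at least $\|Qx\|^2\min_i\E[u_i^2]\ge\lambda_0\nu$.

In case (iii), $Q=D$ and $A'\bar x=0$. For $\pi=\mathrm{Id}$, we have $A_{ii}\ge1/2$ on all retained units. The first sum in \eqref{eq:var} then gives $\lambda_{\min}(\Omega)\ge\lambda_0\nu/4$. If $g_b\ne0$, each unit $i$ of panel $b$ has some $j\ne i$ in its row with $A_{ij}=1-1/\ell_b\ge1/2$. Since $P^\pi(g_b\ne0)\ge1/2$, the second sum gives $\lambda_{\min}(\Omega^*)\ge\lambda_0\nu/8$. $\square$

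\subsection{Theorem \ref{thm:bound}}

We may assume $\eps\le1$. The proof has three steps. The first two do not use $H_0$.

\paragraph*{Step 1: The random draws.}
Let $p^>=P^\pi(\W^\pi>\W)$ and $p^\ge=P^\pi(\W^\pi\ge\W)$. For $a\in[0,1]$, let
\[
\psi(a)=\E\big[\min\{1,(N\alpha-J_a)_+\}\big],\qquad J_a\sim\text{Binomial}(N-1,a).
\]
Given the data, $N^+$ and $N^++N^0-1$ are binomial with success probabilities $p^>$ and $p^\ge$. Moreover,
\[
\min\{1,(N\alpha-N^+-N^0+1)_+\}\le\phi_\alpha\le\min\{1,(N\alpha-N^+)_+\}.
\]
Hence
\begin{equation}\label{eq:sandwich}
\E[\psi(p^\ge)]\le\E[\phi_\alpha]\le\E[\psi(p^>)].
\end{equation}
The function $\psi$ is a nonincreasing polynomial on $[0,1]$. If $a$ is uniform, then $J_a$ is uniform on $\{0,\dots,N-1\}$, so $\int_0^1\psi=\alpha$. By Chebyshev's inequality, $\psi(a)\to1\{a<\alpha\}$ as $N\to\infty$ for $a\ne\alpha$, and
\[
1-\psi(\alpha/2)+\psi((1+\alpha)/2)\le C/N.
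\]
Let $I=[\alpha/2,(1+\alpha)/2]$. For any random variable $\hat p\in[0,1]$, we obtain
\begin{equation}\label{eq:psi}
|\E[\psi(\hat p)]-\alpha|=\Big|\int_0^1\{P(\hat p\le a)-a\}\psi'(a)\,da\Big|\le\sup_{a\in I}|P(\hat p\le a)-a|+C/N.
\end{equation}

\paragraph*{Step 2: The permutation distribution.}
Given the data, the vectors $U_b^{g_b}$ are independent, and centered by \eqref{eq:scores}. Their sum has variance
\[
V^*=\sum_b\ell_b^{-1}\sum_gU_b^gU_b^{g\prime}.
\]
As a function of the data, $V^*$ is a sum of independent terms, and $\E[V^*]=\Omega^*$. By \eqref{eq:vbe}, \eqref{eq:mom} and Markov's inequality, the event $\mathcal E=\{\lambda_{\min}(V^*)\ge\lambda\nu/2\}$ satisfies $P(\mathcal E^c)\le C\eps^{m/2}\le C\eps$.

Let $\theta_b=\nu^{-m/2}\ell_b^{-1}\sum_g\|U_b^g\|^m$. On $\mathcal E$, apply Lemma~\ref{lem:BE} given the data, with $\xi_b=(V^*)^{-1/2}U_b^{g_b}$ and $\zeta_b=0$. Using $x^{2/m}\le\eps+\eps^{1-m/2}x$ for $x\ge0$, we get
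\begin{equation}\label{eq:perm}
\sup_t|P^\pi(\W_0^\pi\le t)-F(t)|\le C\Big(\sum_b\theta_b\Big)^{2/m}\le\zeta:=C\sum_b\big(\eps/B+\eps^{1-m/2}\theta_b\big).
\end{equation}
The $b$th term of $\zeta$ depends on panel $b$ only, and $\E[\zeta]\le C\eps$ by \eqref{eq:mom}.

\paragraph*{Step 3: The level.}
Under $H_0$, $\W^\pi=\W_0^\pi$. Let $\hat p$ be $p^>$ or $p^\ge$. As $F$ is continuous, \eqref{eq:perm} gives $|\hat p-1+F(\W)|\le\zeta$ on $\mathcal E$.

Let $\tau(a)=F^{-1}(1-a)$, and let $c_1$ be a Lipschitz constant of $\log\tau$ on $[\alpha/4,(3+\alpha)/4]$. The event $\mathcal E\cap\{\zeta\le\min(\alpha,1-\alpha)/4\}$ has probability at least $1-C\eps$. On this event, for all $a\in I$,
\begin{align*}
\W e^{-c_1\zeta}>\tau(a)\ &\Longrightarrow\ \W>\tau(a-\zeta)\ \Longrightarrow\ \hat p\le a\\
&\Longrightarrow\ \W\ge\tau(a+\zeta)\ \Longrightarrow\ \W e^{c_1\zeta}\ge\tau(a).
\end{align*}
Apply Lemma~\ref{lem:BE} with $\xi_b=\Omega^{-1/2}U_b^0$ and with $\zeta_b$ the $b$th term of $c_1\zeta$. By \eqref{eq:mom}, the first and last events above have probabilities within $C\eps$ of $a$. So $|P(\hat p\le a)-a|\le C\eps$ on $I$. The theorem follows from \eqref{eq:sandwich} and \eqref{eq:psi}. $\square$

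\subsection{Theorem \ref{thm:main}}

We first show that small changes in the scores do not affect the permutation distribution.

\begin{lemma}\label{lem:pert}
Suppose that Assumption~\ref{A2} holds and $KR/\nu\to0$. Let the test be computed from scores $U_b^g+e_b^g$, where the random vectors $e_b^g$ do not depend on the draws from $\G$ and satisfy
\[
\sum_ge_b^g=0,\qquad \sum_b\max_g\|e_b^g\|^2=o_p(\nu).
\]
Then $\sup_t|P^\pi(\W^\pi\le t)-F(t)|\conp0$. Suppose also that $N\to\infty$ and $\sum_be_b^0=a_n+o_p(\nu^{1/2})$, with $a_n=O(\nu^{1/2})$ nonrandom. Then
\[
\W=\|\Omega^{-1/2}(X'Qu+a_n)\|^2+o_p(1),\qquad \E[\phi_\alpha]-P[\chi^2_k(a_n'\Omega^{-1}a_n)>q]\to0.
\]
\end{lemma}

\begin{proof}
We work under the joint distribution of the data and $\pi$. By \eqref{eq:vbe} and \eqref{eq:mom},
\[
\sum_bU_b^{g_b}U_b^{g_b\prime}=\Omega^*+o_p(\nu),\qquad \sum_bU_b^0U_b^{0\prime}=\Omega+o_p(\nu).
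\]
By the Cauchy--Schwarz inequality, both relations still hold with $U+e$ in place of $U$. Next, $\sum_bU_b^{g_b}=O_p(\nu^{1/2})$. Given the data, the $e_b^{g_b}$ are independent and centered, so $\E_\pi\|\sum_be_b^{g_b}\|^2=o_p(\nu)$. By Assumption~\ref{A2}(d), it follows that $\W^\pi-\W_0^\pi=o_p(1)$. Hence $P^\pi(|\W^\pi-\W_0^\pi|>\delta)\conp0$ for each $\delta>0$. The first claim now follows from \eqref{eq:perm} and the uniform continuity of $F$.

The same relations give the expansion of $\W$. By \eqref{eq:mom} and Lyapunov's theorem, $\Omega^{-1/2}X'Qu$ is asymptotically standard normal. Consider any subsequence along which $\Omega^{-1/2}a_n$ converges. Along it, $\W$ has the corresponding noncentral chi-squared limit, which has no atom. By the first claim, $p^>$ and $p^\ge$ both equal $1-F(\W)+o_p(1)$. We conclude by \eqref{eq:sandwich}, since $\psi$ is monotone and $\psi(a)\to1\{a<\alpha\}$ for $a\ne\alpha$.
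\end{proof}

\paragraph*{Point 1.} This follows from Theorem~\ref{thm:bound}.

\paragraph*{Point 2.} Let $e_b^g=X_b'Q_bP_b^gX_b\Delta$. By \eqref{eq:X4} and independence across panels,
\begin{equation}\label{eq:e}
\sum_b\max_g\|e_b^g\|^2=O_p(\|\Delta\|^2KR\nu),\qquad X'QX=\Gamma+o_p(\nu).
\end{equation}
Also $\Gamma=O(\nu)$. As $\|\Delta\|^2KR\to0$, Lemma~\ref{lem:pert} applies with $a_n=\Gamma\Delta$.

\paragraph*{Point 3.} By Lemma~\ref{lem:algebra}(c), $M-Q$ is a projection of rank at most $2\nu/K+2KR=o(\nu)$. Lemma~\ref{lem:mom} and \eqref{eq:eff} then give $\E\|X'(M-Q)u\|^2=o(\nu)$. Hence $\V(X'Mu)=\Omega+o(\nu)$. Moreover,
\[
\E\|(M-Q)X\|^2\le\|(M-Q)\mu\|^2+C\rank(M-Q)=o(\nu).
\]
Therefore $X'Mv=X'Qu+\Gamma\Delta+o_p(\nu^{1/2})$. So $\W_M$ has the same expansion as $\W$ in Lemma~\ref{lem:pert}, and both claims follow.

\paragraph*{Point 4.} We first show that $\lambda_{\min}(\Gamma)\ge c\nu$. Take a unit vector $a$ and $A=Q$ in \eqref{eq:var}. Since $\sum_jQ_{ij}^2=Q_{ii}\le1$,
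\[
\lambda\nu\le a'\Omega a\le C\|Q\bar x\|^2+C\sum_iQ_{ii}\|\eta_i\|_4^2.
\]
Interpolating between $L^2$ and $L^{2m}$, for each $\delta>0$ there is $C_\delta$ with $\|\eta_i\|_4^2\le\delta+C_\delta\E[\eta_i^2]$. We have $\sum_iQ_{ii}\le\nu$ and $a'\Gamma a=\|Q\bar x\|^2+\sum_iQ_{ii}\E[\eta_i^2]$. A small $\delta$ thus gives $a'\Gamma a\ge c\nu$.

Now let $a=\Delta/\|\Delta\|$. By \eqref{eq:mom}, \eqref{eq:e} and $\nu^{1/2}\|\Delta\|\to\infty$, we have $\sum_ba'T_b^0\ge c\nu\|\Delta\|$ with probability tending to one. Also $\sum_b(a'T_b^0)^2=O_p(\nu+\|\Delta\|^2KR\nu)$. The description of $\W$ as a projection gives $\W\ge(\sum_ba'T_b^0)^2/\sum_b(a'T_b^0)^2$. Hence
\begin{equation}\label{eq:Wlarge}
\frac1{\W}=O_p\Big(\frac1{\nu\|\Delta\|^2}+\frac{KR}\nu\Big)=o_p(1).
\end{equation}
By \eqref{eq:sandwich}, it suffices to show that $p^\ge\conp0$. Passing to subsequences, we need only consider two cases.

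If $\|\Delta\|^2KR\to0$, the claim follows from \eqref{eq:e}, \eqref{eq:Wlarge} and the first part of Lemma~\ref{lem:pert}.

If $\|\Delta\|^2KR$ is bounded away from zero, then $1/\W=O_p(KR/\nu)$. Given the data, the $T_b^{g_b}$ are independent and centered, and each of their values has probability at least $1/(2K)$. Lemma~\ref{lem:mean} gives $\E_\pi[\W^\pi]\le CK$. By Markov's inequality, $p^\ge\le CK/\W=O_p(K^2R/\nu)=o_p(1)$. $\square$

\subsection{Lemma \ref{lem:eff} and Theorem \ref{thm:blp}}

Both proofs use the following bound.

\begin{lemma}\label{lem:H}
Suppose that Assumption~\ref{A3} holds. Let $(Z_i,w_i)$ be i.i.d., with $w_i$ scalar, $\E[Z_iw_i]=0$ and $\E[w_i^4]\le C$. Then $\E\|Hw\|^2\le Cp(n/R+K^2)$ and, if $n\ge K$, $\E\|(I_n-D)w\|^2\le Cn/K$.
\end{lemma}

\begin{proof}
Since $\E[w_i]=0$ and there are $\lfloor n/K\rfloor$ rows, the second bound is immediate.

The matrix $H$ depends on $Z$ only through its column space. We may therefore take $Z_i=(1,z_i')'$ with $z_i\in\R^r$, $r<p$, $\E[z_i]=0$ and $\E[z_iz_i']=I_r$. If $r=0$ then $H=0$, so let $r\ge1$.

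Fix a panel and apply the unitary discrete Fourier transform to each row. At frequency $j$, this gives a complex $R_b\times r$ matrix $\hat Z_j$ from the $z_i$, and a vector $\hat w_j$ from the $w_i$. The shift $P_b$ multiplies each frequency by a scalar, and $D_b$ deletes frequency zero. Hence, with $\Pi_j$ the projection on the column space of $\hat Z_j$,
\[
\|H_bw_b\|^2\le\sum_{j=1}^{\ell_b-1}\|\Pi_j\hat w_j\|^2.
\]
By Lemma~\ref{lem:algebra}(b), it suffices to show that $\E\|\Pi_j\hat w_j\|^2\le Cr$.

The rows of $(\hat Z_j,\hat w_j)$ are i.i.d., and their entries have bounded fourth moments. With $*$ the conjugate transpose, $\E[\hat Z_j^*\hat Z_j]=R_bI_r$ and $\E[\hat Z_j^*\hat w_j]=0$. So $\E\|\hat Z_j^*\hat w_j\|^2\le CrR_b$.

View a row of $\hat Z_j$ as a vector in $\R^{2r}$. Any real linear function of it is a sum of independent centered variables with kurtosis at most $M_0$, and so has kurtosis at most $M_0+3$. Apply Lemma~\ref{lem:oli}, and add the resulting bounds for the real and imaginary parts of $\hat Z_ja$, $a\in\mathbb C^r$. This shows that there is $C_1$ such that, if $R_b\ge C_1r$, then $\lambda_{\min}(\hat Z_j^*\hat Z_j)\ge R_b/2$ except with probability at most $2e^{-cR_b}$. For such $R_b$,
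\[
\E\|\Pi_j\hat w_j\|^2\le\frac2{R_b}\E\|\hat Z_j^*\hat w_j\|^2+\big(2e^{-cR_b}\E\|\hat w_j\|^4\big)^{1/2}\le Cr+CR_be^{-cR_b/2}\le Cr.
\]
If $R_b<C_1r$, then $\E\|\Pi_j\hat w_j\|^2\le\E\|\hat w_j\|^2\le Cr$.
\end{proof}

\paragraph*{Proof of Lemma \ref{lem:eff}.}
Take one column of $\mu$, and let $w_i$ be the residual of the population regression of its $i$th entry on $Z_i$. The fitted value has a bounded second moment, hence a bounded fourth moment by Assumption~\ref{A3}. So $\E[w_i^4]\le C$. As $(M-Q)Z=0$, the corresponding column of $(M-Q)\mu$ is $(M-Q)w$. By Lemma~\ref{lem:H} and $R\ge Kp$,
\[
\E\|(M-Q)w\|^2\le\E\|(I_n-D)w\|^2+\E\|Hw\|^2\le C(n/K+KR)=o(n).\quad\square
\]

\paragraph*{Proof of Theorem \ref{thm:blp}.}
We may take $m\le4$. By Lemma~\ref{lem:algebra}(a),
\[
T_b^g=\tilde X_b'D_bP_b^gu_b+e_b^g,\qquad e_b^g=\tilde X_b'Q_bP_b^g\tilde X_b\Delta-\tilde X_b'H_bP_b^gu_b.
\]
The leading term is the score $U_b^g$ of an auxiliary model with the same panels, the regressor $\tilde X$, and the intercept as only nuisance regressor. That model satisfies Assumption~\ref{A2} unconditionally, with (d) given by Lemma~\ref{lem:nondeg}(iii). By \eqref{eq:var}, its matrix $\Omega$ equals $n\Sigma_2+O(n/K)$.

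We check the conditions of Lemma~\ref{lem:pert}. Clearly $\sum_ge_b^g=0$. Since $H_b$ commutes with $P_b$, Lemma~\ref{lem:H} gives
\[
\sum_b\max_g\|\tilde X_b'H_bP_b^gu_b\|\le\sum_b\|H_b\tilde X_b\|\,\|H_bu_b\|\le\|H\tilde X\|\,\|Hu\|=o_p(n^{1/2}).
\]
With \eqref{eq:X4} for $\tilde X$, this yields $\sum_b\max_g\|e_b^g\|^2=o_p(n)$. By Lemma~\ref{lem:H} again,
\[
\tilde X'Q\tilde X=\tilde X'\tilde X-\tilde X'(I_n-D)\tilde X-\tilde X'H\tilde X=n\Sigma_1+o_p(n).
\]
Lemma~\ref{lem:pert} therefore applies with $a_n=n^{1/2}\Sigma_1h$. $\square$

\subsection{Theorem \ref{thm:SR}}

Consider a stratum $\{1,2,3\}$ and let $\sigma_i^2=\E[u_i^2|X_i]$. Since $\ddot X_1=(2X_1-X_2-X_3)/3$,
\[
\E[\ddot X_1^2\sigma_1^2]=\frac{4a_1+2a_0}9,\quad \E[\ddot X_1^2\sigma_2^2]=\frac{a_1+5a_0}9,\quad \E[\ddot u_1^2|X]=\frac{4\sigma_1^2+\sigma_2^2+\sigma_3^2}9.
\]
The variable $\sum_{i\le3}\ddot X_i\ddot u_i=\sum_{i\le3}\ddot X_iu_i$ is thus centered with variance $(4a_1+2a_0)/3$, while $\E[\sum_{i\le3}\ddot X_i^2\ddot u_i^2]=2(a_1+a_0)/3$. The strata are i.i.d. By the central limit theorem and the law of large numbers, the observed statistic converges in distribution to $\{(2a_1+a_0)/(a_1+a_0)\}\chi^2_1$.

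Now let $\pi$ be uniform on $\mathbb{S}_n$ and $J_s=(\sum_{i\in s}\ddot X_i^2)(\sum_{i\in s}\ddot u_i^2)$. Then $\E[J_s]>0$ and $\E[J_s^{m/2}]<\infty$. Given the data, the sums $\sum_{i\in s}\ddot X_i\ddot u_{\pi(i)}$ are independent and centered, with variance $J_s/2$ and absolute value at most $J_s^{1/2}$. Lyapunov's condition thus holds almost surely. Their total divided by $S^{1/2}$ has the conditional limit $\mathcal N(0,\E[J_1]/2)$.

Under the joint distribution of the data and $\pi$, the sums $\sum_{i\in s}\ddot X_i^2\ddot u_{\pi(i)}^2$ are i.i.d.\ with mean $\E[J_1]/3$. Hence the permutation distribution converges in probability to that of $(3/2)\chi^2_1$, and the critical value converges to $3q/2$. The result follows from Slutsky's lemma. $\square$

\subsection{Theorem \ref{thm:converse}}

\paragraph*{Step 1: Orbits have dimension at most $\rho$.}
Fix a group $G$. Let $\mathcal F(z_1,\dots,z_j)$ be the span of the $G$-orbits of the stratum indicators and of $z_1,\dots,z_j$. Let $f(j)$ be its largest possible dimension. This maximum is attained outside the zero set of a nonzero polynomial, hence almost everywhere.

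For almost every $(z_1,\dots,z_{j+1})$, all subfamilies attain their maximum. The spaces $\mathcal F(z_1,\dots,z_j)$ and $\mathcal F(z_1,\dots,z_{j-1},z_{j+1})$ both contain $\mathcal F(z_1,\dots,z_{j-1})$, and their sum is $\mathcal F(z_1,\dots,z_{j+1})$. Therefore $f(j+1)\le2f(j)-f(j-1)$, so $f$ is concave. As $f(0)\ge S$ and $f(d+1)\le n$,
\[
f(d+1)-f(d)\le(n-S)/(d+1)=\rho.
\]
There are finitely many groups. So for almost every $(z_1,\dots,z_d)$, the space $\mathcal F=\mathcal F(z_1,\dots,z_d)$ has dimension $f(d)$ for all $G$ at once. For any $e\perp\mathcal F$, the span $\mathcal O_e$ of the orbit of $e$ is orthogonal to $\mathcal F$. Hence
\[
\dim\mathcal O_e=\dim\mathcal F(z_1,\dots,z_d,e)-f(d)\le\lfloor\rho\rfloor.
\]

\paragraph*{Step 2: Comparison with the Student test.}
This step uses the classical view of the Student test as a test conditional on a norm \citep[see, e.g.,][]{KH}.

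By \eqref{eq:group}, $\phi$ is invariant under translations by $\mathcal F$. Write the projection of $tX/\|MX\|$ on $\mathcal F^\perp$ as $se$, with $\|e\|=1$ and $s\ge0$. Then $s\le t$, because $\mathcal F$ contains the columns of $Z$. The average power is
\[
\tfrac12\E[\phi(u+se)+\phi(u-se)]=\E[\phi(u)L(e'u)],\qquad L(x)=\exp(-s^2/2)\cosh(sx).
\]
If $s=0$, this is at most $\alpha$ by \eqref{eq:group}.

Suppose $s>0$. Let $J$ be the squared norm of the projection of $u$ on $\mathcal O_e$, plus an independent chi-squared variable with $\lfloor\rho\rfloor-\dim\mathcal O_e$ degrees of freedom. Replacing $u$ by $u_\pi$, $\pi\in G$, changes neither $J$ nor the distribution of $u$. So \eqref{eq:group} gives $\E[\phi(u)|J]\le\alpha$. If $\rho<2$, then $J=(e'u)^2$ determines $L(e'u)$, and the average power is at most $\alpha$.

Otherwise, $J-(e'u)^2$ is $\chi^2_{\lfloor\rho\rfloor-1}$ and independent of $e'u$. The level $\alpha$ Student test is $\phi_0=1\{(e'u)^2>c_0J\}$ for some $c_0$. It satisfies $\E[\phi_0|J]=\alpha$, since $(e'u)^2/J$ is independent of $J$. As $L(x)$ increases with $|x|$, we have $(\phi_0-\phi(u))\{L(e'u)-L(\sqrt{c_0J})\}\ge0$. Taking expectations,
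\[
\E[(\phi_0-\phi(u))L(e'u)]\ge\E\big[L(\sqrt{c_0J})\{\alpha-\E[\phi(u)|J]\}\big]\ge0.
\]
Finally, $\E[\phi_0L(e'u)]$ is the power of the Student test at noncentrality $s$. This is at most its power at $t\ge s$. $\square$

\section{Technical lemmas}\label{app:lemmas}

The first lemma is Corollary 2.2 of \citet{SZ}.

\begin{lemma}\label{lem:SZ}
Let $\mathcal X_1,\dots,\mathcal X_B$ be independent. Let $\omega_b\in\R^k$ be a centered function of $\mathcal X_b$, with $\sum_b\E[\omega_b\omega_b']=I_k$, and let $A=\sum_b\omega_b$. Let $T$ and $\delta\ge0$ be functions of $(\mathcal X_b)_{b\le B}$ with $\|T-A\|\le\delta$ on an event $O$, and let $\delta^{(b)}$ be independent of $\mathcal X_b$. Then, for all convex sets $\mathcal C$,
\begin{align*}
|P(T\in\mathcal C)-P(\mathcal N(0,I_k)\in\mathcal C)|\le{}&259k^{1/2}\sum_b\E\|\omega_b\|^3+2\E[\|A\|\delta]\\
&+2\sum_b\E\big[\|\omega_b\|\,|\delta-\delta^{(b)}|\big]+P(O^c).
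\end{align*}
\end{lemma}

The second is a special case of the main theorem of \citet{Oli}.

\begin{lemma}\label{lem:oli}
Let $Y_1,\dots,Y_R$ be i.i.d.\ in $\R^r$, with $\E[(a'Y_1)^4]\le\kappa\{\E[(a'Y_1)^2]\}^2<\infty$ for all $a$. There are $c,C>0$, depending only on $\kappa$, such that the following holds if $R\ge Cr$. With probability at least $1-2e^{-cR}$, we have $\sum_i(a'Y_i)^2\ge(R/2)\E[(a'Y_1)^2]$ for all $a$.
\end{lemma}

In the last two lemmas, $\xi_1,\dots,\xi_B$ are random vectors in $\R^k$ and
\[
W=\Big(\sum_b\xi_b\Big)'\Big(\sum_b\xi_b\xi_b'\Big)^+\Big(\sum_b\xi_b\Big).
\]
The factor $e^{\pm\zeta}$ in the next lemma accounts for a random critical value.

\begin{lemma}[Berry--Esseen bound]\label{lem:BE}
Let the pairs $(\xi_b,\zeta_b)$ be independent, with $\E[\xi_b]=0$, $\sum_b\E[\xi_b\xi_b']=I_k$ and $\zeta_b\ge0$. Let $m\in(2,4]$, $\Lambda=\sum_b\E\|\xi_b\|^m$ and $\zeta=\sum_b\zeta_b$. Then, for either sign and some $C$ depending only on $k$,
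\[
\sup_t|P(We^{\pm\zeta}\le t)-F(t)|\le C(\Lambda^{2/m}+\E[\zeta]).
\]
\end{lemma}

\begin{proof}
Let $\eps_0=\Lambda^{2/m}+\E[\zeta]$. We may assume $\eps_0\le1/4$, so that $\Lambda\le\eps_0$.

\emph{Truncation.} Let $\bar\xi_b=\xi_b1\{\|\xi_b\|\le1\}$ and $\Sigma=\sum_b\V(\bar\xi_b)$. Then
\[
\sum_b\|\E\bar\xi_b\|\le\Lambda,\qquad \Big\|\sum_b\E[\bar\xi_b\bar\xi_b']-I_k\Big\|\le\Lambda,\qquad \|\Sigma-I_k\|\le2\Lambda.
\]
For $x\in[0,1]$ we have $x^3\le(x^2)^{1-2/m}(x^m)^{2/m}$, because $m\le4$. By H\"older's inequality, $\sum_b\E\|\bar\xi_b\|^3\le C\eps_0$. Let $\omega_b=\Sigma^{-1/2}(\bar\xi_b-\E\bar\xi_b)$ and $A=\sum_b\omega_b$. Then $\|\omega_b\|\le C$ and $\sum_b\E\|\omega_b\|^3\le C\eps_0$.

\emph{Linearization.} Let $Y_b=\bar\xi_b\bar\xi_b'-\E[\bar\xi_b\bar\xi_b']$ and
\[
\Theta=\min\Big\{1,\ \Lambda+\Big\|\sum_bY_b\Big\|+\zeta\Big\}.
\]
Define $A^{(b)}$ and $\Theta^{(b)}$ by omitting $\omega_b$, $Y_b$ and $\zeta_b$. By \eqref{eq:vbe}, $\E[\Theta]$ and $\E[\Theta^{(b)}]$ are at most $C\eps_0$. Let $O$ be the event that $\Theta\le1/2$ and $\xi_b=\bar\xi_b$ for all $b$. Then $P(O^c)\le C\eps_0$.

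On $O$, we have $\|\sum_b\xi_b\xi_b'-I_k\|\le\Theta\le1/2$. There, set $T=e^{\pm\zeta/2}(\sum_b\xi_b\xi_b')^{-1/2}\sum_b\xi_b$, and set $T=0$ elsewhere. On $O$, $\|T\|^2=We^{\pm\zeta}$ and $\sum_b\xi_b=\Sigma^{1/2}A+\sum_b\E\bar\xi_b$. Hence, on $O$,
\[
\|T-A\|\le\delta:=C(1+\|A\|)\Theta.
\]
Let $\delta^{(b)}=C(1+\|A^{(b)}\|)\Theta^{(b)}$, with the same constant.

\emph{Remainders.} We have $|\Theta-\Theta^{(b)}|\le\|Y_b\|+\zeta_b$ and $\|\omega_b\|\le C$. So both $|\delta-\delta^{(b)}|$ and $\|A\Theta-A^{(b)}\Theta^{(b)}\|$ are at most $CJ_b$, where
\[
J_b=\|\omega_b\|\Theta^{(b)}+(1+\|A^{(b)}\|)(\|Y_b\|+\zeta_b).
\]
By H\"older's inequality, $\E[\|\omega_b\|\,\|Y_b\|]\le C\E\|\bar\xi_b\|^3$. Using independence and $\E\|A^{(b)}\|\le k^{1/2}$,
\[
\sum_b\E[\|\omega_b\|J_b]\le k\max_b\E[\Theta^{(b)}]+C\sum_b\big(\E\|\bar\xi_b\|^3+\E[\zeta_b]\big)\le C\eps_0.
\]
This bounds the third term in Lemma~\ref{lem:SZ}. For the second, $\omega_b$ is centered and independent of $A^{(b)}\Theta^{(b)}$, so
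\[
\E[\|A\|^2\Theta]=\sum_b\E\big[\omega_b'(A\Theta-A^{(b)}\Theta^{(b)})\big]\le C\eps_0.
\]
Thus $\E[\|A\|\delta]\le C\E[(1+\|A\|^2)\Theta]\le C\eps_0$. Applying Lemma~\ref{lem:SZ} to balls centered at zero completes the proof.
\end{proof}

\begin{lemma}\label{lem:mean}
Let the $\xi_b$ be independent and centered. Suppose that each takes finitely many values, all with probability at least $1/L$. Then $\E[W]\le CL$, with $C$ depending only on $k$.
\end{lemma}

\begin{proof}
For $\delta>0$, let $V=\delta I_k+\sum_b\xi_b\xi_b'$, $T=\sum_b\xi_b$ and $W_\delta=T'V^{-1}T$. Then $W_\delta\uparrow W$ as $\delta\downarrow0$. Let $f_b=\xi_b'V^{-1}T$ and $h_b=\xi_b'V^{-1}\xi_b$. We have
\[
\sum_bf_b=W_\delta,\qquad \sum_bf_b^2\le W_\delta,\qquad \sum_bh_b\le k.
\]
Let $f_b^-=\xi_b'(V-\xi_b\xi_b')^{-1}(T-\xi_b)$. The Sherman--Morrison formula gives $1-f_b=(1-h_b)(1-f_b^-)$, that is,
\[
f_b-f_b^-=h_b(1-f_b)/(1-h_b).
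\]
Let $I_b$ indicate that, given the other vectors, some possible value of $\xi_b$ makes $h_b>1/2$. It is a function of the other vectors, so $\E[(1-I_b)f_b^-]=0$. Also $\E[h_b]\ge\E[I_b]/(2L)$, so $\sum_b\E[I_b]\le2kL$. If $I_b=0$, then $f_b-f_b^-\le2h_b(1+W_\delta^{1/2})$. By the Cauchy--Schwarz inequality,
\begin{align*}
\E[W_\delta]&=\sum_b\E[I_bf_b]+\sum_b\E[(1-I_b)(f_b-f_b^-)]\\
&\le(2kL\E[W_\delta])^{1/2}+2k\big\{1+(\E[W_\delta])^{1/2}\big\}.
\end{align*}
As $\E[W_\delta]$ is finite and $L\ge1$, this implies $\E[W_\delta]\le CL$. Let $\delta\downarrow0$.
\end{proof}

\end{document}
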